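# Functional Sequential Treatment Allocation when the Relevant Covariates are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy maker assigns arriving individuals to one of $K$ treatments on the basis of $d$ covariates, and ranks the treatments by a functional of their conditional outcome distributions. Existing regret guarantees for this problem deteriorate with $d$, even if the outcomes depend on only a few covariates. We construct a policy whose regret is, up to a logarithmic factor, as small as if the relevant covariates had been revealed in advance. The policy knows neither how many of them there are nor the margin exponent. It requires no assumption on the distribution beyond those of Kock, Preinerstorfer and Veliyev (2018). In particular, the covariates may be dependent and their effects arbitrarily weak. We also determine which regret exponents can be attained simultaneously for different positive numbers of relevant covariates. Adaptation is always possible when the margin exponent is at most one, and can fail for every larger exponent.

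JEL Classification: C14, C18, C44.

Keywords: Sequential Treatment Allocation, Distributional Targets, Covariate Selection, Adaptation, Minimax Regret.

## 1 Introduction

Treatment programs record many characteristics of their participants. A job center, for instance, knows the age, schooling and earnings history of each client. Perhaps only one or two of these affect how a client responds to training, but the policy maker rarely knows which. Conditioning on all of them slows down learning. Discarding the wrong one leads to mistakes that persist for as long as the program runs.

Kock, Preinerstorfer and Veliyev (2018), henceforth KPV, study sequential allocation when treatments are ranked by a functional of the outcome distribution, such as a quantile or a welfare measure. Suppose there are $K$ treatments, $d$ covariates and, in expectation, $n$ individuals. Under Hölder continuity of order $\gamma\in(0,1]$ and a margin condition with exponent $\alpha\in(0,1)$, their Theorem 4.7 bounds the regret by a multiple of

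$$K\log(n)\,n^{1-\frac{\gamma(1+\alpha)}{2\gamma+d}}. \tag{1}$$

They also show that ignoring the covariates leads to linear maximal regret, and therefore advise against it unless the covariates are known to be irrelevant.

We show that such knowledge is not needed. Under the same distributional assumptions, Theorem 3.2 bounds the regret of our *Audited Functional Allocation* (AFA) policy by a multiple of

$$n\left(\frac{K\log n}{n}\right)^{\frac{\gamma(1+\alpha)}{2\gamma+s}} \tag{2}$$

whenever the outcome distributions depend on at most $s\ge1$ of the covariates. The policy is not told $s$, $\alpha$, or which covariates matter. For $s=d$, (2) improves the dependence of (1) on $K$ and $\log n$. For $s<d$ it improves the exponent of $n$. If $\gamma=1$, $\alpha=1/2$ and one out of ten covariates matters, the exponent falls from $7/8$ to $1/2$. With a different tuning, the policy also recovers the rate $\sqrt{Kn\log n}$ when no covariate matters, cf. Corollary 3.3.

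The difficulty is that a policy built on too few covariates stops assigning the treatments whose outcomes would reveal its error. The AFA policy therefore follows the smallest set of covariates not yet refuted, and lets every other set experiment in a small random selection of groups. When two sets make incompatible predictions, the outcomes decide between them. No search for individual relevant covariates is made, which is why their effects need not be detectable.

Next, we ask whether these guarantees can be improved. Theorem 4.2 shows that (2) is optimal in $n$ and $K$ up to the logarithm, even if the relevant covariates are known. It also shows that the cost of the additional experiments is unavoidable. Together with the upper bound, this yields in Theorem 4.3 the exact set of attainable regret exponents for all $\alpha\le1/\gamma$. In particular, for $d\geq 2$, the minimax exponents for $s=1,\dots,d$ can be attained simultaneously if and only if

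$$(2\gamma+1)(1-\alpha\gamma)^2+2(\gamma+1)(\gamma+2)(1-\alpha\gamma)\ \ge\ 1-\gamma^2 . \tag{3}$$

This holds whenever $\alpha\le1$. For every $\alpha>1$ it fails at $\gamma=1/\alpha$.

Our results have three limitations. First, $d$ is fixed: the policy keeps track of all $2^d$ sets of covariates, and our constants grow exponentially in $d$. Second, unlike the policy of KPV, ours uses an upper bound on the Hölder constant. Third, we do not know whether the logarithm in (2) is necessary.

### 1.1 Related literature

Our work connects three strands of literature. The first concerns allocation with covariates. For functional targets the closest results are those of KPV, whose part on covariates later became Kock, Preinerstorfer and Veliyev (2020). For the mean, Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) determined the minimax exponent. The latter obtain (2) with $s=d$ and with $\log K$ in place of $\log n$, and our elimination trees are a version of their adaptively binned policy. Reeve, Mellor and Brown (2018) adapt to covariates that lie on a low-dimensional set. In our setting the covariates fill the whole cube, and the exponents in all these papers depend on $d$.

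The second strand concerns dimension reduction when the target is the mean. Tekin and van der Schaar (2015) use a bound on the number of relevant covariates, and obtain a larger exponent than is possible when these covariates are known. Li, Chen and Hong (2023) select covariates in a problem with continuous decisions, under conditions that make the relevant ones detectable. Ma and Cai (2026) study single-index models. To our knowledge, (2) and the boundary (3) are new even for the mean.

The third strand concerns model selection in bandit problems. Starting from a small model and abandoning it after a failed test is an idea used by Foster, Krishnamurthy and Luo (2019) for nested linear models. In general, adaptation has a polynomial price, cf. Locatelli and Carpentier (2018), Hadiji (2019), Marinov and Zimmert (2021) and Gur, Momeni and Wager (2022). Our trade-off bound follows their reasoning, which also appears in Lattimore (2015): a policy that explores little under one distribution overlooks a change hidden in a small region. Random subsampling of arms is used for adaptation by Zhu and Nowak (2020). Our comparisons of two candidates are sequential versions of Scheffé tests, cf. Devroye and Lugosi (2001).

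## 2 Treatment allocation with possibly irrelevant covariates

### 2.1 Notation

Let $D_{cdf}([a,b])$ be the set of cdfs of distributions on $[a,b]$. We write $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|$ for the Euclidean norm, $KL$ for the Kullback–Leibler divergence, and $\overline{\log}(x)=\max(1,\log x)$.

### 2.2 Setup

Individual $t$ has covariates $X_t\in[0,1]^d$ and potential outcomes $Y_{i,t}\in[a,b]$, $i\in\mathcal I=\{1,\dots,K\}$, where $K\ge2$. Individuals are i.i.d. The distribution of $X_t$ is $\mathbb P_X$, and $F^i(\cdot,x)$ is the cdf of $Y_{i,t}$ given $X_t=x$.

A policy chooses $\pi_t\in\mathcal I$ using $X_t$, the past observations and possibly randomization. Only $Y_{\pi_t,t}$ is then observed. The number $N$ of individuals has known expectation $n$ and is independent of the individuals and the randomization.

Treatments are ranked by a functional $\mathsf T:D_{cdf}([a,b])\to\mathbb R$. The loss from assigning $i$ at $x$ is

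$$G_i(x)=\max_{j\in\mathcal I}\mathsf T(F^j(\cdot,x))-\mathsf T(F^i(\cdot,x)).$$

Let $G(x)$ be the smallest positive $G_i(x)$, with $G(x)=\infty$ if there is none. The regret and the number of suboptimal assignments are

$$R_N(\pi)=\sum_{t=1}^N G_{\pi_t}(X_t),\qquad S_N(\pi)=\sum_{t=1}^N 1\{G_{\pi_t}(X_t)>0\}.$$

The following assumptions are those of Theorem 4.7 in KPV, except that we allow more values of $\alpha$.

**Assumption 2.1.** *There are $\mathscr D\subseteq D_{cdf}([a,b])$ and $C>0$ such that $|\mathsf T(F)-\mathsf T(F')|\le C\|F-F'\|_\infty$ for all $F\in\mathscr D$ and $F'\in D_{cdf}([a,b])$. The value of $\mathsf T$ at an empirical cdf is a Borel function of the sample.*

**Assumption 2.2.** *Every $F^i(\cdot,x)$ lies in $\mathscr D$, and $\|F^i(\cdot,x)-F^i(\cdot,x')\|_\infty\le L\|x-x'\|^\gamma$ for all $i,x,x'$, where $\gamma\in(0,1]$ and $L>0$.*

**Assumption 2.3.** *$\mathbb P_X$ has a Lebesgue density with values in $[\underline c,\bar c]$, where $0<\underline c\le1\le\bar c$.*

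**Assumption 2.4.** *$\mathbb P_X(G\le\delta)\le C_0\delta^\alpha$ for all $\delta\in(0,1]$, where $\alpha\in[0,1/\gamma]$ and $C_0\ge1$.*

Since $C_0\ge1$, the last inequality then holds for all $\delta>0$. For $\alpha=0$ it is no restriction. Appendices A and C of KPV verify Assumption 2.1 for quantiles and for many inequality, welfare and poverty measures. We do not require $\mathscr D$ to be convex.

Call $A\subseteq\{1,\dots,d\}$ *sufficient* if every $F^i(\cdot,x)$ depends on $x$ only through the coordinates in $A$. Let $\mathcal S_s(\alpha)$ be the set of distributions that satisfy Assumptions 2.2–2.4 and have a sufficient set of size $s$. These classes increase with $s$, and $\mathcal S_d(\alpha)$ is the class studied by KPV.

We use the abbreviations

$$\eta=\frac{K\overline{\log}(n)}{n},\qquad \Lambda=\overline{\log}(1/\eta),\qquad u_k=\frac{\gamma}{2\gamma+k},\qquad \beta_k=1-\frac{\alpha\gamma}{\gamma+k}.$$

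In the upper bounds we assume $\eta\le1$. Otherwise (2) follows from the trivial bound $Cn$.

## 3 Audited functional allocation policy and regret bounds

### 3.1 The policy

Set

$$\delta_\ell=2\max(1,Ld^{\gamma/2})\,2^{-\gamma\ell},\qquad m_\ell=\lceil 2^{2\gamma\ell}\,\overline{\log}(n)\rceil,\qquad \lambda=88C,$$

and let $D_k$ be the smallest positive integer with $2^{D_k(2\gamma+k)}\ge1/\eta$.

**Trees.** Let $A$ be a set of $k$ covariates. Cutting each coordinate in $A$ into $2^\ell$ equal intervals partitions $[0,1]^d$ into $2^{\ell k}$ *$A$-cells of level $\ell$*. For $A=\emptyset$ there is one cell at each level. The parent of a cell of level $\ell\geq 2$ is the cell of level $\ell-1$ containing it. A *tree* for $A$ is a collection of $A$-cells of levels $1,\dots,D_k$ that contains the parents of its members.

Each cell of a tree runs one small experiment. Cells of level 1 are *open* from the start, with all treatments active. To *feed* an individual to an open cell of level $\ell$ means to assign an active treatment that has been tried fewer than $m_\ell$ times in that cell, and to store the outcome there.

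When every active treatment has $m_\ell$ stored outcomes, the cell ceases to be open and is *complete*. With $\hat F_i$ denoting the empirical cdfs, its *survivors* are the active $i$ with

$$\mathsf T(\hat F_i)\ge\max_{j\text{ active}}\mathsf T(\hat F_j)-\lambda\delta_\ell .$$

Its children in the tree then open, with the survivors as their active treatments. Thus every $x$ lies in at most one open cell of a tree.

**Records and conflicts.** Suppose that $x$ lies in $p$ complete cells of a tree. The *record* of the tree at $x$ then has *length* $p$. It consists of

- the sets $\mathcal I=\mathcal I_1\supseteq\dots\supseteq\mathcal I_{p+1}$, where $\mathcal I_{j+1}$ is the set of survivors at level $j$;
- the empirical cdfs $\hat F_{i,j}$ from level $j$, for $j\le p$ and $i\in\mathcal I_j$.

Two records have a *conflict of level $\ell$* if they contain cdfs $\hat F_{i,j}$ and $\hat F'_{i,j'}$, respectively, for the same treatment $i$, such that

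$$\min(j,j')=\ell\qquad\text{and}\qquad\|\hat F_{i,j}-\hat F'_{i,j'}\|_\infty>3\delta_\ell .$$

**Audited Functional Allocation.** The AFA policy $\hat\pi$ has tolerances $r_1,\dots,r_d\in(0,1]$ as parameters. It keeps a list that initially contains all $J=2^d$ sets of covariates, and it proceeds in phases.

At the start of a phase all data are discarded. A smallest set on the list becomes the *leader*, and its tree contains all of its cells. The other sets on the list are *challengers*. A challenger of size $k$ *selects* each of its cells of level $\ell\le D_k$ independently with probability

$$q_{\ell,k}=\min\big(1,\,2^{-\ell(\gamma+k)}/r_k\big).$$

Its tree consists of the selected cells and their ancestors.

The $J$ sets take turns in a fixed cyclic order, one individual per turn. Let individual $t$ arrive in the turn of $A$.

1. Suppose $A$ is a challenger whose record at $X_t$ conflicts with that of the leader. Take a conflict of the smallest level $\ell$. Let $i$ be its treatment, $\hat F$ the leader's cdf and $\hat F'$ the challenger's. Choose a rational $y$ and a sign $e\in\{-1,1\}$ with $e(\hat F(y)-\hat F'(y))>3\delta_\ell$. Assign $i$ and note the score
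$$e\big(\hat F(y)-1\{Y_{i,t}\le y\}\big).$$
We call this a *test of level $\ell$* with $A$.
2. Otherwise, if $A$ is on the list and $X_t$ lies in an open cell of its tree, feed the individual to that cell.
3. Otherwise, assign a treatment from the last set of the leader's record at $X_t$.

The phase ends as soon as, for some $A$ and $\ell$, there have been $m_\ell$ tests of level $\ell$ with $A$. If their average score exceeds $3\delta_\ell/2$, the leader is removed from the list. If not, $A$ is removed. All unspecified choices are made in a fixed order.

There are at most $J$ phases, and the list never becomes empty. The tolerance $r_k$ is, roughly, the loss per individual that may go unnoticed when $k$ covariates matter. Lowering it makes the challengers' trees larger.

### 3.2 An upper bound on the maximal regret of the AFA policy

We begin with a bound for arbitrary tolerances. Put $r_0=0$.

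**Theorem 3.1.** *Let Assumption 2.1 hold, let $s\in\{0,\dots,d\}$ and let $0\le\alpha\gamma\le\min(1,s)$. Then*

$$\sup_{\mathcal S_s(\alpha)}\mathbb E[R_N(\hat\pi)]\le c\,n\Big(\eta^{(1+\alpha)u_s}+\Lambda r_s+\Lambda\eta\sum_{k=s+1}^d r_k^{-\beta_k}\Big), \tag{4}$$

*where $c$ depends only on $d,\gamma,L,C,\underline c,\bar c,\alpha$ and $C_0$.*

The first term in (4) is the cost of learning with $s$ covariates. The second is the loss from following a leader that is not sufficient. The third is the cost of guarding against more than $s$ relevant covariates. The next theorem, our main result, shows that one choice of tolerances makes the last two terms negligible for all $s\geq1$ and all $\alpha<1$ at once.

**Theorem 3.2.** *Let Assumption 2.1 hold and use the tolerances $r_k=\eta^{2u_k}$. Then, for every $s\in\{1,\dots,d\}$ and every $\alpha\in[0,1)$,*

$$\sup_{\mathcal S_s(\alpha)}\mathbb E[R_N(\hat\pi)]\le c\,n\left(\frac{K\overline{\log}(n)}{n}\right)^{\frac{\gamma(1+\alpha)}{2\gamma+s}}$$

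*and*

$$\sup_{\mathcal S_s(\alpha)}\mathbb E[S_N(\hat\pi)]\le c\,n\left(\frac{K\overline{\log}(n)}{n}\right)^{\frac{\gamma\alpha}{2\gamma+s}},$$

*where $c$ depends on the same quantities as in Theorem 3.1.*

The two bounds strengthen Theorems 4.7 and 4.8 of KPV, and the case $\alpha=0$ strengthens their Corollary 4.5. The gain cannot be obtained by a sharper analysis of their policy. That policy starts by trying every treatment in each of about $n^{d/(2\gamma+d)}$ groups, whatever the value of $s$.

### 3.3 When no covariate matters

With larger tolerances, the policy also matches the bound that Theorem 3.1 of KPV gives for a problem without covariates.

**Corollary 3.3.** *Let Assumption 2.1 hold and use the tolerances $r_k=\Lambda\sqrt\eta$. Then*

$$\sup_{\mathcal S_0(0)}\mathbb E[R_N(\hat\pi)]\le c\sqrt{Kn\overline{\log}(n)},$$

*and the bounds of Theorem 3.2 hold for all $s\ge1$ and $\alpha\in[0,1/\gamma]$ with $2\alpha\gamma<s$.*

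For $\alpha<1$, the last condition excludes only the case of $s=1$ and $\alpha\gamma\ge1/2$.

**Remark 3.4.** The proofs do not use that the candidates are coordinate projections. Finitely many measurable summaries $\phi:[0,1]^d\to[0,1]^k$ with $1\le k\le d$, such as risk scores, can be added to the list, provided each $\phi(X_t)$ has a density with values in $[\underline c,\bar c]$. The bounds then hold with $s$ equal to the dimension of any candidate satisfying $\|F^i(\cdot,x)-F^i(\cdot,x')\|_\infty\le L\|\phi(x)-\phi(x')\|^\gamma$ for all $i,x,x'$. The constant also depends on the number of candidates.

## 4 Lower bounds on maximal regret and the limits of adaptation

In this section $N=n$ is non-random. A lower bound requires that $\mathsf T$ varies on $\mathscr D$.

**Assumption 4.1.** *There are cdfs $H_\tau\in\mathscr D$, $\tau\in[-1,1]$, and constants $c_-,c_+>0$ such that $KL(H_\tau,H_{\tau'})\le c_+^2(\tau-\tau')^2$ for all $\tau,\tau'$, and $\mathsf T(H_\tau)-\mathsf T(H_{\tau'})\ge c_-(\tau-\tau')$ for $\tau\ge\tau'$.*

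After an affine change of parameter, this follows from Assumption 3.3 and Lemma D.3 of KPV.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, let $\alpha\in[0,1/\gamma]$, and let $C_0$ be sufficiently large in terms of $d,L,\alpha,c_-$ and $c_+$. There is a $c_l>0$ such that the following hold for all $n\ge K\geq 2$, all $k\in\{1,\dots,d\}$ and every policy $\pi$.*

1. *We have $\sup_{\mathcal S_k(\alpha)}\mathbb E[R_n(\pi)]\ge c_l\,n(K/n)^{(1+\alpha)u_k}$.*
2. *For every $r\in[n^{-(1-u_k)},1]$,*
$$\sup_{\mathcal S_k(\alpha)}\mathbb E[R_n(\pi)]\ge c_l\,nr\qquad\text{or}\qquad \sup_{\mathcal S_1(\alpha)}\mathbb E[R_n(\pi)]\ge c_l\,Kr^{-\beta_k}.$$

Part 1 is proved with distributions for which the first $k$ covariates are sufficient. Hence revealing the relevant covariates could improve the regret bound of Theorem 3.2 by no more than its logarithmic factor. Part 2 shows that the tension between the last two terms of (4) affects every policy.

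To describe this tension exactly, fix $K$. Call a vector with $0\le\rho_1\le\dots\le\rho_d\le1$ *attainable* if some sequence of policies has maximal expected regret at most $n^{\rho_s+o(1)}$ over $\mathcal S_s(\alpha)$ for every $s=1,\dots,d$. Let $\rho_s^*=1-(1+\alpha)u_s$.

**Theorem 4.3.** *Under the conditions of Theorem 4.2, $(\rho_1,\dots,\rho_d)$ is attainable if and only if*

$$\rho_s\ge\rho_s^*\ \text{ for } s=1,\dots,d\qquad\text{and}\qquad \rho_1\ge\beta_k(1-\rho_k)\ \text{ for } k=2,\dots,d .$$

*Every attainable vector is attained by the AFA policy with $r_k=n^{\rho_k-1}$. For $d\ge2$, the vector $(\rho_1^*,\dots,\rho_d^*)$ is attainable if and only if (3) holds.*

For example, let $\gamma=1/2$ and $\alpha=2$. The minimax exponents are $1/4$ with one relevant covariate and $1/2$ with two. A policy that attains the latter can achieve the exponent $3/10$ with one relevant covariate, but nothing smaller.

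## A Proofs of results in Section 3

We write $\lesssim$ for inequality up to a constant that depends only on the quantities listed in Theorem 3.1, and $j\wedge j'=\min(j,j')$.

Fix a distribution in $\mathcal S_s(\alpha)$ and a sufficient set $A^*$ of size $s$. By Assumptions 2.1 and 2.2, $G_i\le C$. By Assumption 2.3, a cell of level $\ell$ for a set of size $k$ has probability between $\underline c2^{-\ell k}$ and $\bar c2^{-\ell k}$.

### A.1 Auxiliary results

Fix $x$ and put $g_i=G_i(x)/\lambda$. A record at $x$ of length at least $\ell$ is called *$\theta$-accurate up to level $\ell$* if

$$\|\hat F_{i,j}-F^i(\cdot,x)\|_\infty\le\theta\max(\delta_j,g_i)\qquad\text{for all } j\le\ell,\ i\in\mathcal I_j .$$

For $\ell=0$ this is no condition. Our first lemma is deterministic. It shows that accuracy passes from a record to any other that does not conflict with it.

**Lemma A.1.** *Let a record at $x$ be $\theta$-accurate up to level $\ell$, where $\theta\le22$.*

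1. *Every $i\in\mathcal I_{\ell+1}$ has $G_i(x)\le2\lambda\delta_\ell$.*
2. *If a second record at $x$ has length at least $\ell$ and no conflict of level at most $\ell$ with the first, then it is $(2\theta+6)$-accurate up to level $\ell$.*

*Proof.* For $\ell=0$, Part 1 follows from $G_i\le C$ and Part 2 is void. Let $1\le j\le\ell$. For $i\in\mathcal I_j$ put

$$v_i=\lambda^{-1}\Big(\mathsf T(\hat F_{i,j})-\max_{i'\in\mathcal I}\mathsf T(F^{i'}(\cdot,x))\Big).$$

Since $22C=\lambda/4$, Assumption 2.1 gives $|v_i+g_i|\le\max(\delta_j,g_i)/4$. Hence $v_i\le\delta_j/4$ for all $i\in\mathcal I_j$, while $v_i\ge-3\delta_j/4$ if $g_i\le\delta_j/2$. Such a treatment survives, so

$$i\in\mathcal I_j\setminus\mathcal I_{j+1}\quad\Longrightarrow\quad g_i>\delta_j/2. \tag{5}$$

In particular, optimal treatments belong to every $\mathcal I_j$. Thus $\max_{i\in\mathcal I_j}v_i\ge-\delta_j/4$, and every survivor has $v_i\ge-5\delta_j/4$. If $g_i>\delta_j$, then $v_i\le-3g_i/4$. Every survivor therefore has $g_i\le5\delta_j/3$, which proves Part 1.

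For Part 2, consider a cdf $\hat F'_{i,j}$ of the second record with $j\le\ell$. Let $j'\le j$ be the largest level for which $i$ belongs to the set $\mathcal I_{j'}$ of the first record. Either $j'=j$, or (5) gives $\delta_{j'}<2g_i$. In both cases $\delta_{j'}\le2\max(\delta_j,g_i)$. As there is no conflict of level $j'$,

$$\|\hat F'_{i,j}-F^i(\cdot,x)\|_\infty\le3\delta_{j'}+\theta\max(\delta_{j'},g_i)\le(2\theta+6)\max(\delta_j,g_i).\qquad\square$$

Only one outcome per individual is observed. We may therefore take $Y_{i,t}$ to be the $U_t$-quantile of $F^i(\cdot,X_t)$, where the $U_t$ are i.i.d. uniform and independent of the covariates. Then $Y_{i,t}\le y$ if and only if $U_t\le F^i(y,X_t)$.

A phase starts at a stopping time and uses fresh randomization. When studying a phase, we condition on its past and number the individuals $t=1,2,\dots$ from its start. The numbering continues beyond its end. Put

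$$M_\ell=m_1+\dots+m_\ell,\qquad t_{\ell,k}=J\big\lceil16(K+1)M_\ell2^{\ell k}/\underline c\big\rceil .$$

We have $M_\ell\lesssim2^{2\gamma\ell}\overline{\log}(n)$ and $1\le\eta2^{D_k(2\gamma+k)}\le2^{2\gamma+k}$. Consequently, for $\ell\le D_k$,

$$t_{\ell,k}\lesssim n\eta\,2^{\ell(2\gamma+k)}\lesssim n,\qquad D_k\lesssim\Lambda,\qquad \sum_{j\le D_k}K2^{jk}\lesssim n. \tag{6}$$

**Lemma A.2.** *Consider a phase that starts with $A^*$ on the list. There is an event $E$ with $\mathbb P(E^c)\lesssim1/n$ on which the following hold.*

1. *Every empirical cdf $\hat F_i$ of a complete cell of level $\ell$ in the tree of $A^*$ satisfies $\|\hat F_i-F^i(\cdot,x)\|_\infty\le\delta_\ell$ for all $x$ in that cell.*
2. *$A^*$ is not removed at the end of the phase.*
3. *Let $A$ be on the list, $k=|A|$ and $\ell\le D_k$. If the phase is still running after $t_{\ell,k}$ individuals, then all cells of level at most $\ell$ in the tree of $A$ are complete by that time.*

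*Proof.* We use repeatedly that $2\exp(-m_\ell\delta_\ell^2/2)\le2n^{-2}$.

*Part 1.* Fix an $A^*$-cell $B$ of level $\ell$ and a treatment $i$. Sufficiency of $A^*$ and Assumption 2.2 give $\|F^i(\cdot,x)-F^i(\cdot,x')\|_\infty\le\delta_\ell/2$ for $x,x'\in B$.

Whether individual $t$ is fed to $B$ and given $i$ is decided before $U_t$ is used. The corresponding $U_t$ are thus i.i.d. uniform, after padding with independent uniforms if there are fewer than $m_\ell$ of them. Let $\hat U$ be their empirical cdf. If $B$ is complete, then for all $x\in B$ and all $y$,

$$\hat U\big(F^i(y,x)-\delta_\ell/2\big)\le\hat F_i(y)\le\hat U\big(F^i(y,x)+\delta_\ell/2\big).$$

By Massart (1990), the empirical cdf of $m$ i.i.d. observations is more than $z$ away from their cdf in supremum norm with probability at most $2e^{-2mz^2}$. Take $z=\delta_\ell/2$ and sum over cells and treatments, using (6).

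*Part 2.* The score of a test equals

$$e\big(\hat F(y)-F^i(y,X_t)\big)+e\big(F^i(y,X_t)-1\{Y_{i,t}\le y\}\big).$$

Given the past and $X_t$, the second term has mean zero and lies in an interval of length one. Fix a challenger and a level $\ell$, and pad the sequence of these terms with zeros up to length $m_\ell$. By the Azuma–Hoeffding inequality, their average is smaller than $\delta_\ell/2$ in absolute value, except with probability $2\exp(-m_\ell\delta_\ell^2/2)$. By (6), this holds for all challengers and levels outside an event of probability $\lesssim1/n$.

Now apply Part 1. If $A^*$ is the leader, the first term is at most $\delta_\ell$ in every test of level $\ell$, so a challenger is removed. If $A^*$ is the challenger being tested, the first term exceeds $3\delta_\ell-\delta_\ell=2\delta_\ell$, so these tests can only remove the leader.

*Part 3.* Fix an $A$-cell $B$ of level $\ell$. Among the first $t_{\ell,k}$ individuals, count those who fall in $B$ in the turn of $A$. This count is binomial with mean at least $16(K+1)M_\ell$. By the Chernoff bound it exceeds $(K+1)M_\ell$, except with probability $e^{-2(K+1)M_\ell}\le n^{-2}$. By (6), this holds for all sets, levels and cells outside an event of probability $\lesssim1/n$.

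Suppose $B$ belongs to the tree and is not yet complete. Then each such individual is either fed to $B$ or one of its ancestors, or is used in a test with $A$ of level less than $\ell$. A phase contains at most $KM_\ell$ individuals of the first kind and $M_\ell$ of the second. Hence $B$ is complete by time $t_{\ell,k}$. Finally, $t_{\ell,k}$ increases with $\ell$, which covers the lower levels. $\square$

### A.2 Proof of Theorem 3.1

Fix $\nu\in\mathbb N$. In Steps 1–5 we consider a phase that starts with $A^*$ on the list. We bound the expectation of $1_E$ times the regret incurred in that phase on individuals $t\le\nu$. The leader has size at most $s$, so its tree has at least $D:=D_s$ levels.

**Step 1: Decomposition of the regret.** For $\ell\ge1$ define

$$\psi_\ell(x)=2\lambda\delta_{\ell-1}1\{G(x)\le2\lambda\delta_{\ell-1}\}.$$

If $G_i(x)\le2\lambda\delta_{\ell-1}$, then $G_i(x)\le\psi_\ell(x)$. Assumption 2.4 and (6) give

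$$\mathbb E\psi_\ell(X_t)\lesssim2^{-\ell\gamma(1+\alpha)},\qquad t_{\ell,k}\,\mathbb E\psi_\ell(X_t)\lesssim n\eta\,2^{\ell(k+\gamma-\alpha\gamma)}. \tag{7}$$

If $\alpha\gamma\le k$, summing the geometric series yields

$$\sum_{\ell\le D_k}t_{\ell,k}\,\mathbb E\psi_\ell(X_t)\lesssim n\eta^{(1+\alpha)u_k}. \tag{8}$$

For $\ell\le D$, run the leader's tree on those of the first $t_{\ell,s}$ individuals who arrive in its turn, as if the phase did not end. Let $W_\ell$ be the set of $x$ at which the resulting record has length at least $\ell$ but is not 8-accurate up to level $\ell$. No test is made in the leader's turn. Therefore $W_\ell$, the challengers' selections, and the individuals after time $t_{\ell,s}$ are mutually independent.

For an individual $t$ in the phase, let $\ell_t$ be the smallest $\ell\in\{1,\dots,D\}$ such that $t\le t_{\ell,s}$ or $X_t\in W_\ell$. Put $\ell_t=D+1$ if there is none. On $E$, Lemma A.2(3) shows that the leader's current record at $X_t$ has length at least $\ell_t-1$. By the definition of $\ell_t$, it is 8-accurate up to that level. There are three cases.

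- *The individual is fed to the leader's tree or treated by Rule 3.* The treatment lies in the leader's set $\mathcal I_{\ell_t}$. By Lemma A.1(1), the loss is at most $\psi_{\ell_t}(X_t)$.
- *The individual is used in a test of level $\ell$.* The treatment lies in the leader's set $\mathcal I_{\ell\wedge\ell_t}$. The loss is at most $\psi_{\ell\wedge\ell_t}(X_t)$.
- *The individual is fed to a challenger's cell of level $\ell$.* The challenger's record at $X_t$ has length $\ell-1$ and does not conflict with the leader's. By Lemma A.1(2), it is 22-accurate up to level $(\ell\wedge\ell_t)-1$. By Lemma A.1(1), the loss is again at most $\psi_{\ell\wedge\ell_t}(X_t)$.

Let $V_\ell$ be the number of individuals $t\in(t_{\ell,s},\nu]$ in the phase with $X_t\in W_\ell$. Since $\psi_{\ell\wedge\ell_t}\le\psi_\ell+\psi_{\ell_t}$, the regret on $E$ is at most $\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4$, where

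$$\begin{aligned}
\Sigma_1&=\sum_{\ell\le D}\sum_{t\le t_{\ell,s}}\psi_\ell(X_t)+\sum_{t\le\nu}\psi_{D+1}(X_t),\\
\Sigma_2&=\sum_\ell\sum_t\psi_\ell(X_t)\,1\{t\text{ is used in a test of level }\ell\},\\
\Sigma_3&=\sum_\ell\sum_t\psi_\ell(X_t)\,1\{t\text{ is fed to a challenger's cell of level }\ell\},\\
\Sigma_4&=\sum_{\ell\le D}2\lambda\delta_{\ell-1}V_\ell .
\end{aligned}$$

Here $\Sigma_2$ and $\Sigma_3$ count only individuals in the phase.

**Step 2: Learning with $s$ covariates.** By (7), (8) and $2^{-\gamma D}\le\eta^{u_s}$,

$$\mathbb E\Sigma_1\lesssim(n+\nu)\eta^{(1+\alpha)u_s}.$$

**Step 3: The tests.** The empty set is never a challenger, so every test has level at most $D_1$. There are at most $Jm_\ell$ tests of level $\ell$. Hence

$$\Sigma_2\lesssim\sum_{\ell\le D_1}M_\ell\delta_\ell\lesssim\overline{\log}(n)\,\eta^{-u_1}\le n\eta^{1-u_1}\le n\eta^{(1+\alpha)u_s}. \tag{9}$$

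For $s\ge1$, the last inequality holds because $\alpha\gamma\le1$ gives $1-u_1\ge(1+\alpha)u_1\geq(1+\alpha)u_s$. For $s=0$ we have $\alpha=0$ and $1-u_1\ge1/2=u_0$.

**Step 4: The challengers' experiments.** Consider a challenger of size $k$. A given cell of level $\ell$ belongs to its tree with probability at most

$$\min\Big(1,\sum_{j\ge\ell}2^{(j-\ell)k}\,2^{-j(\gamma+k)}/r_k\Big)\lesssim q_{\ell,k}.$$

The tree is chosen independently of the covariates. On $E$, its cells of level $\ell$ are fed only up to time $t_{\ell,k}$. The contribution of this challenger to $\mathbb E[1_E\Sigma_3]$ is therefore at most a constant times

$$\sum_{\ell\le D_k}q_{\ell,k}\,t_{\ell,k}\,\mathbb E\psi_\ell(X_t).$$

If $k\le s$, we use $q_{\ell,k}\le1$ and (8). The sum is $\lesssim n\eta^{(1+\alpha)u_k}\le n\eta^{(1+\alpha)u_s}$.

If $k>s$, we use $\beta_k\in(0,1]$ to get

$$q_{\ell,k}\le\big(2^{-\ell(\gamma+k)}/r_k\big)^{\beta_k}=2^{-\ell(k+\gamma-\alpha\gamma)}r_k^{-\beta_k}.$$

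By (7), each of the $D_k\lesssim\Lambda$ summands is then $\lesssim n\eta r_k^{-\beta_k}$. Thus

$$\mathbb E[1_E\Sigma_3]\lesssim n\eta^{(1+\alpha)u_s}+n\Lambda\eta\sum_{k>s}r_k^{-\beta_k}.$$

**Step 5: Errors of the leader.** If $A^*$ is the leader, then $\Sigma_4=0$ on $E$ by Lemma A.2(1). Suppose instead that $A^*$ is a challenger, so that $s\ge1$. Fix $\ell\le D$. Let $Q$ be the union of the selected $A^*$-cells of level $\ell$, and put

$$q=q_{\ell,s},\qquad w=\mathbb P_X(W_\ell),\qquad Z=\mathbb P_X(W_\ell\cap Q).$$

Call $t>t_{\ell,s}$ a *hit* if it is in the turn of $A^*$ and $X_t\in W_\ell\cap Q$. Consider a hit during the phase, on $E$. Both records at $X_t$ have length at least $\ell$. Up to level $\ell$, that of $A^*$ is 1-accurate and that of the leader is not 8-accurate. By Lemma A.1(2), they have a conflict of level at most $\ell$.

So every such hit produces a test with $A^*$ of level at most $\ell$. On $E$, the phase consequently ends no later than the $M_\ell$-th hit. Denote the time of that hit by $t_{\ell,s}+\tau$.

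Given $W_\ell$ and $Q$, the variable $\tau$ is a stopping time for the subsequent covariates, with mean at most $JM_\ell/Z$. Wald's identity, applied to $\tau\wedge\nu$, gives

$$\mathbb E[1_EV_\ell\mid W_\ell,Q]\le w\min(\nu,\,JM_\ell/Z).$$

Given $W_\ell$, the variable $Z$ has mean $qw$ and variance

$$q(1-q)\sum_B\mathbb P_X(W_\ell\cap B)^2\le q(1-q)\,\bar c\,2^{-\ell s}w,$$

where $B$ ranges over the $A^*$-cells of level $\ell$. If $w>0$, Chebyshev's inequality bounds the conditional probability of $Z<qw/2$ by $4\bar c(1-q)2^{-\ell s}/(qw)$. It follows that

$$\mathbb E[1_EV_\ell]\le\frac{2JM_\ell}{q}+\frac{4\bar c\,\nu(1-q)2^{-\ell s}}{q}.$$

If $q=1$, this equals $2JM_\ell$, and the total contribution of such levels to $\mathbb E[1_E\Sigma_4]$ is bounded as in (9). If $q<1$, then $\delta_{\ell-1}2^{-\ell s}/q\lesssim r_s$. Moreover $M_\ell2^{\ell s}\lesssim n$ by (6). Hence $\delta_{\ell-1}\mathbb E[1_EV_\ell]\lesssim(n+\nu)r_s$. Summing over $\ell$,

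$$\mathbb E[1_E\Sigma_4]\lesssim n\eta^{(1+\alpha)u_s}+(n+\nu)\Lambda r_s .$$

**Step 6: Combining the phases.** Let $\Gamma$ denote the expression in parentheses in (4). If $E$ occurs in every phase that starts with $A^*$ on the list, then all phases are of this kind by Lemma A.2(2). As there are at most $J$ phases, the contrary has probability $\lesssim1/n$. In that case we use $R_\nu\le C\nu$. Since $1/n\le\eta\le\Gamma$, Steps 1–5 give

$$\mathbb E[R_\nu(\hat\pi)]\lesssim(n+\nu)\Gamma\qquad\text{for every }\nu .$$

As $N$ is independent of everything else and has mean $n$, this implies (4). $\square$

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma A.3.** *Let $0\le\alpha\gamma\le1$. Then $(1+\alpha)u_k\beta_k$ is nonincreasing in $k\ge2$. Furthermore, $(1+\alpha)u_2\beta_2\le1-(1+\alpha)u_1$ if and only if (3) holds, and this is the case whenever $\alpha\le1$.*

*Proof.* With $z=1-\alpha\gamma\in[0,1]$,

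$$(1+\alpha)u_k\beta_k=\frac{(\gamma+1-z)(k+\gamma-1+z)}{(k+2\gamma)(k+\gamma)},\qquad 1-(1+\alpha)u_1=\frac{\gamma+z}{2\gamma+1}.$$

The logarithmic derivative of the first expression in $k$ is

$$\frac1{k+\gamma-1+z}-\frac1{k+2\gamma}-\frac1{k+\gamma}.$$

It is negative for $k\ge2$, because then $k+\gamma-1+z\ge(k+2\gamma)/2$. For $k=2$, the inequality in question reads

$$(2\gamma+1)\big((\gamma+1)^2-z^2\big)\le2(\gamma+1)(\gamma+2)(\gamma+z),$$

which rearranges to (3). If $\alpha\le1$, then $z\ge1-\gamma$, and the second term of (3) alone is at least $1-\gamma^2$. $\square$

*Proof of Theorem 3.2.* We claim that for $k\ge2$ and $\alpha\in[0,1)$,

$$2u_k\beta_k<1-(1+\alpha)u_1. \tag{10}$$

Both sides are affine in $\alpha$. At $\alpha=0$ the inequality is strict, since $2u_k\le1/2$ and $1-u_1\ge2/3$. At $\alpha=1$ it holds weakly by Lemma A.3. This proves (10).

Now insert $r_k=\eta^{2u_k}$ in (4). The second term in parentheses becomes $\Lambda\eta^{2u_s}$. The third becomes a sum of terms $\Lambda\eta^{1-2u_k\beta_k}$ with $k\ge2$. By $\alpha<1$, (10) and $u_1\ge u_s$, all these exponents strictly exceed $(1+\alpha)u_s$. Since $\Lambda\eta^\zeta$ is bounded on $(0,1]$ for each $\zeta>0$, the regret bound follows.

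Finally, for any $\delta>0$,

$$S_N\le R_N/\delta+\sum_{t\le N}1\{G(X_t)\le\delta\}.$$

Take expectations with $\delta=\eta^{u_s}$ and use Assumption 2.4. $\square$

*Proof of Corollary 3.3.* We have $\Lambda\sqrt\eta\le1$, so $r_k^{-\beta_k}\le1/r_k$. The third term in parentheses in (4) is thus at most $d\sqrt\eta$. For $s=0$ and $\alpha=0$, the first term equals $\sqrt\eta$ and the second vanishes.

For $s\ge1$, the second term is $\Lambda^2\sqrt\eta$. If $2\alpha\gamma<s$, then $(1+\alpha)u_s<1/2$, so the first term dominates up to a constant. The bound on $S_N$ follows as in the preceding proof. $\square$

## B Proofs of results in Section 4

### B.1 Proof of Theorem 4.2

The construction modifies that of Rigollet and Zeevi (2010) and KPV. In this proof the implicit constants depend only on $d,L,c_-$ and $c_+$.

**Step 1: Construction of the distributions.** Let $X_t$ be uniform, let $h\in(0,1]$, and put $w=h^{\alpha\gamma}\in[h,1]$. The set $[0,w]\times[0,1]^{k-1}$ contains

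$$M=\lfloor w/h\rfloor\lfloor1/h\rfloor^{k-1}\ge2^{-k}h^{\alpha\gamma-k}$$

disjoint cubes of side $h$. Denote their centers by $z_1,\dots,z_M$, and let $B_j$ be the set of $x$ whose first $k$ coordinates lie in the $j$-th cube. Put

$$v_j(x)=\min\Big(\tfrac12,\ \max_{l\le k}|x_l-z_{j,l}|/h\Big),\qquad \varphi(v)=\operatorname{sign}(1-4v)\,|1-4v|^\gamma .$$

For $\omega\in\mathcal I^M$ define $f_1=0$ and, for $i\ge2$,

$$f_i(x)=-h^\gamma-(x_1-w)_+^\gamma+h^\gamma\sum_{j:\,\omega_j=i}\big(1+\varphi(v_j(x))\big).$$

The $j$-th summand is nonnegative and vanishes outside $B_j$. Also $|f_i|\le2$. Let $\kappa=\min(1/2,\,L/(9c_+))$ and set $F^i(\cdot,x)=H_{\kappa f_i(x)}$.

**Step 2: Verifying the assumptions.** The function $\varphi$ is $\gamma$-Hölder with constant 8. The sum in $f_i$ equals the maximum of its terms, so $f_i$ is $\gamma$-Hölder with constant 9. Pinsker's inequality gives $\|H_\tau-H_{\tau'}\|_\infty\le c_+|\tau-\tau'|$. Hence Assumption 2.2 holds.

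If $\omega_j\ne1$, then $G(x)\ge c_-\kappa h^\gamma|1-4v_j(x)|^\gamma$ on $B_j$. Outside such sets, $G(x)\ge c_-\kappa\big(h^\gamma+(x_1-w)_+^\gamma\big)$. Given $X_t\in B_j$, the variable $2v_j(X_t)$ has a density bounded by $k$. For $y\in(0,1]$ we obtain

$$\mathbb P_X(G\le c_-\kappa y^\gamma)\le(w+y)1\{y\ge h\}+w\min(1,ky/h)\le(k+2)y^{\alpha\gamma},$$

where the last step uses $\alpha\gamma\le1$. So Assumption 2.4 holds if $C_0\ge(d+2)(c_-\kappa)^{-\alpha}$. All our distributions then belong to $\mathcal S_k(\alpha)$, and the one with $\omega=(1,\dots,1)$ belongs to $\mathcal S_1(\alpha)$.

**Step 3: The regret on one cube.** Assume $nh^{2\gamma+k}\ge1$. Fix $j$ and all coordinates of $\omega$ except $\omega_j$, and write $\mathbb E_i$ for the expectation when $\omega_j=i$. Let $R^j$ be the regret incurred in $B_j$, and $N_i$ the number of individuals in $B_j$ who receive $i$. Clearly

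$$\mathbb E_1R^j\ge c_-\kappa h^\gamma\sum_{i\ge2}\mathbb E_1N_i. \tag{11}$$

We claim that there is a constant $c_0>0$ such that, for $i\ge2$,

$$\mathbb E_1N_i\le c_0h^{-2\gamma}\quad\Longrightarrow\quad\mathbb E_iR^j\gtrsim nh^{\gamma+k}. \tag{12}$$

The set $\{v_j\le1/8\}$ has probability $p=(h/4)^k$. If $\omega_j=i$, every treatment other than $i$ loses at least $c_-\kappa h^\gamma/2$ on it. Let $V$ be the average over $t\le n$ of the probability that $\pi_t=i$, given the past and given $v_j(X_t)\le1/8$. This is the same $[0,1]$-valued function of the history, including the randomization, under each of our distributions. Moreover,

$$\mathbb E_1V\le\frac{\mathbb E_1N_i}{np},\qquad \mathbb E_iR^j\ge\tfrac12c_-\kappa h^\gamma\,np\,(1-\mathbb E_iV).$$

The cases $\omega_j=1$ and $\omega_j=i$ differ only for treatment $i$ on $B_j$, where $f_i$ changes by at most $2h^\gamma$. By the chain rule, the divergence between the two laws of the history is at most $4c_+^2\kappa^2h^{2\gamma}\mathbb E_1N_i$. Under the hypothesis of (12), Pinsker's inequality gives

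$$\mathbb E_iV\le4^dc_0+c_+\kappa\sqrt{2c_0}.$$

This is at most $1/2$ for small $c_0$, which proves (12).

**Step 4: Proof of Part 1.** Take $h=(K/n)^{1/(2\gamma+k)}$, so that $Kh^{-\gamma}=nh^{\gamma+k}$. Draw the $\omega_j$ independently, each equal to 1 with probability $1/2$ and otherwise uniform on $\{2,\dots,K\}$. Condition on all coordinates except $\omega_j$.

If at least half of the $i\ge2$ satisfy the hypothesis of (12), apply (12). If not, apply (11). In both cases the expected regret in $B_j$ is $\gtrsim nh^{\gamma+k}$. Summing over $j$ gives a multiple of

$$Mnh^{\gamma+k}\gtrsim nh^{\gamma(1+\alpha)}=n(K/n)^{(1+\alpha)u_k}.$$

**Step 5: Proof of Part 2.** Take $h=r^{1/(\gamma+k)}$. The range of $r$ ensures that $nh^{2\gamma+k}\ge1$. Start from $\omega=(1,\dots,1)$.

If the hypothesis of (12) holds for some pair $(i,j)$, then changing $\omega_j$ to $i$ gives a distribution in $\mathcal S_k(\alpha)$ with expected regret $\gtrsim nr$. If it holds for no pair, then summing (11) over $j$ shows that the expected regret under $\omega=(1,\dots,1)$ is

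$$\gtrsim KMh^{-\gamma}\gtrsim Kh^{-(k+\gamma-\alpha\gamma)}=Kr^{-\beta_k}.\qquad\square$$

### B.2 Proof of Theorem 4.3

Suppose $(\rho_1,\dots,\rho_d)$ is attainable. Theorem 4.2(1) gives $\rho_s\ge\rho_s^*$ for all $s$.

Let $k\ge2$. If $\rho_k=1$, the second condition is trivial. Otherwise take $r=n^{\rho_k-1+\zeta}$ with $0<\zeta<1-\rho_k$. This value is allowed in Theorem 4.2(2), because $\alpha\gamma\le k$ implies $\rho_k\ge\rho_k^*\ge u_k$. For large $n$ the first alternative there fails, so the second holds. Hence $\rho_1\ge\beta_k(1-\rho_k-\zeta)$, and we let $\zeta\downarrow0$.

Conversely, suppose the conditions hold and take $r_k=n^{\rho_k-1}$. By Theorem 3.1, the maximal expected regret over $\mathcal S_s(\alpha)$ is at most

$$n^{o(1)}\Big(n^{\rho_s^*}+n^{\rho_s}+\sum_{k>s}n^{\beta_k(1-\rho_k)}\Big)\le n^{\rho_s+o(1)},$$

since $\beta_k(1-\rho_k)\le\rho_1\le\rho_s$.

Finally, $\beta_k(1-\rho_k^*)=(1+\alpha)u_k\beta_k$, so the statement about $(\rho_1^*,\dots,\rho_d^*)$ follows from Lemma A.3. $\square$

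## References

Devroye, L. and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.

Foster, D. J., A. Krishnamurthy, and H. Luo (2019). Model selection for contextual bandits. *Advances in Neural Information Processing Systems 32*.

Gur, Y., A. Momeni, and S. Wager (2022). Smoothness-adaptive contextual bandits. *Operations Research 70*(6).

Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *Advances in Neural Information Processing Systems 32*.

Kock, A. B., D. Preinerstorfer, and B. Veliyev (2018). Functional sequential treatment allocation. *arXiv:1812.09408*, version of December 2018.

Kock, A. B., D. Preinerstorfer, and B. Veliyev (2020). Functional sequential treatment allocation with covariates. *arXiv:2001.10996*.

Lattimore, T. (2015). The Pareto regret frontier for bandits. *Advances in Neural Information Processing Systems 28*.

Li, W., N. Chen, and L. J. Hong (2023). Dimension reduction in contextual online learning via nonparametric variable selection. *Journal of Machine Learning Research 24*.

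Locatelli, A. and A. Carpentier (2018). Adaptivity to smoothness in X-armed bandits. *Proceedings of COLT*.

Ma, W. and T. T. Cai (2026). Nonparametric bandits with single-index rewards: optimality and adaptivity. *arXiv:2512.24669*.

Marinov, T. V. and J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *Advances in Neural Information Processing Systems 34*.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability 18*(3), 1269–1283.

Perchet, V. and P. Rigollet (2013). The multi-armed bandit problem with covariates. *Annals of Statistics 41*(2), 693–721.

Reeve, H. W. J., J. Mellor, and G. Brown (2018). The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *arXiv:1803.00316*.

Rigollet, P. and A. Zeevi (2010). Nonparametric bandits with covariates. *Proceedings of COLT*.

Tekin, C. and M. van der Schaar (2015). RELEAF: An algorithm for learning and exploiting relevance. *IEEE Journal of Selected Topics in Signal Processing 9*(4).

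Zhu, Y. and R. Nowak (2020). On regret with multiple best arms. *Advances in Neural Information Processing Systems 33*.
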